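# Chi-square bounds for multivariate self-normalized sums without Cramér's condition

Claude

*Autonomous unpublished manuscript*

AMS subject classification: Primary 60F05; secondary 60E15, 62E17, 62H15.

Keywords: Self-normalization; Hotelling's statistic; Berry–Esseen bound; Pinelis inequality; lattice points.

**Abstract**

We study the chi-square approximation of the squared norm of a self-normalized sum of $n$ i.i.d. vectors in a fixed dimension $q$, with no smoothness assumption. For symmetric laws with finite kurtosis the error is $O(n^{-3/4})$ if $q=2$ and $O(n^{-1})$ if $q\ge3$, and these exponents are optimal. By contrast, under normalization by the true covariance the rate $n^{-1}$ holds in general only for $q\geq5$. For centered laws with finite kurtosis that are not carried by a quadric we obtain the same rates, with an arbitrarily small loss in the exponent when $q=2,3$. Finally, for all symmetric i.i.d. samples, the chi-square tail itself bounds the tail of the statistic beyond a threshold depending only on $q$, if and only if $q\ge3$.

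## 1 Introduction

Consider independent copies $Z_1,\dots,Z_n$ of a random vector $Z$ in $\mathbb R^q$. Write $\overline Z_n=n^{-1}\sum Z_i$ and $S_n^2=n^{-1}\sum Z_iZ_i'$. The object of this paper is the statistic

$$T_n=n\overline Z_n'S_n^{-2}\overline Z_n ,$$

where the Moore–Penrose inverse is used if $S_n^2$ is singular. When $S^2=E(ZZ')$ exists and is invertible, the kurtosis of $Z$ is $\gamma_4=E|S^{-1}Z|^4$. Let $\overline F_q$ be the survival function of the $\chi^2(q)$ law, and put

$$\Delta_n=\sup_{t}\big|\Pr(T_n\ge t)-\overline F_q(t)\big| .$$

Hotelling's statistic is an increasing function of $T_n$, so $\Delta_n$ governs the coverage error of the usual confidence ellipsoid for a mean.

Finite-sample bounds for $T_n$ under symmetry go back to Eaton and Efron [5] and Pinelis [18]. Bertail, Gautherat and Harari-Kermadec [3] obtained explicit bounds for general laws in terms of $\gamma_4$. These bounds exceed $\overline F_q(t)$ by a factor that does not tend to one, so they do not say how accurate the chi-square calibration is. Moderate deviation and Berry–Esseen theorems under low moment assumptions are proved in [15, 13, 14], and [20] raises the possibility of a sharper rate under a fourth moment. Edgeworth expansions such as [8] give the rate $n^{-1}$, but they need a Cramér-type condition, which excludes discrete data.

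In this paper we find the optimal order of $\Delta_n$ for symmetric laws with finite kurtosis. We obtain nearly the same bound for centered laws with finite kurtosis that are not carried by a quadric. We also show that, for symmetric i.i.d. samples, large chi-square critical values are valid at every sample size exactly when $q\ge3$. The common reason is that the fluctuations of $S_n^2$ cancel most of the error caused by discreteness. In low dimension, estimating the covariance can give a better approximation than knowing it.

## 2 Chi-square bounds for self-normalized sums

We first recall what is known for centered $Z$ with $\gamma_4<\infty$. For $q=1$, the theorem of Bentkus and Götze [1] implies $\Delta_n\le C(\gamma_4/n)^{1/2}$.

In higher dimension, much work concerns the error $\Delta_n^0$ obtained when $S_n^2$ is replaced by $S^2$. Esseen [7] proved $\Delta_n^0=O(n^{-q/(q+1)})$. The rate $O(n^{-1})$ was established for $q\ge9$ in [2] and for $q\geq5$ in [10]; see [16] for a dimension-free version. For $q=2,3,4$ this rate fails, even for vectors of independent signs, and the sharp rate is unknown [16, Proposition 3.3 and the preceding discussion]. For lattice laws the question contains the problem of counting integer points in a ball. The circle and sphere conjectures (see [12]) correspond to the exponent $3/4$ for $q=2$ and the exponent $1$ for $q=3$, up to an arbitrarily small loss.

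For the self-normalized statistic these exponents can be proved. We call $Z$ *symmetric* if $Z$ and $-Z$ have the same law. We say that $Z$ is *carried by a quadric* if $p(Z)=0$ almost surely for some nonzero polynomial $p$ of degree at most two.

**Theorem 1.** *Let $q\ge2$. Suppose that $EZ=0$, that $S^2$ is invertible and that $\gamma_4<\infty$.*

**a)** *If $Z$ is symmetric then, for every $n$,*

$$\Delta_n\le C_2\Big(\frac{\gamma_4}{n}\Big)^{3/4}\quad\text{if }q=2,\qquad\qquad \Delta_n\le C_q\,\frac{\gamma_4}{n}\quad\text{if }q\ge3,$$

*where $C_q$ depends only on $q$.*

**b)** *If $Z$ is not carried by a quadric then, for every $\nu>0$ and every $n$,*

$$\Delta_n\le C\big(n^{-1}+n^{-(q+1)/4+\nu}\big),$$

*where $C$ depends on $\nu$ and on the law of $Z$. In particular $\Delta_n=O(n^{-1})$ for $q\ge4$.*

The proofs are in the Appendix. The event $\{T_n\le s^2\}$ says that the sum lies in a random ellipsoid. The Fourier transform of that ellipsoid oscillates, with a phase that is nearly linear in $S_n^2$. At frequency $\xi$, a normalized observation $\zeta$ therefore contributes the phase

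$$\langle\xi,\zeta\rangle\pm\frac{s}{2|\xi|}\langle\xi,\zeta\rangle^2 .$$

A frequency matters only if this quantity is almost constant modulo $2\pi$. With the linear term alone, a whole lattice of frequencies may have this property. We show that the quadratic term leaves few enough of them to be summed in absolute value.

Averaging over a fixed family of ellipsoids is known to reduce lattice point errors [11]. Here the family has size $n^{-1/2}$ and is generated by the sample itself. A one-dimensional example of a discrete, randomly normalized sum is analysed in [9].

We next turn to the tail. Pinelis [18] proved that, for independent random signs $\varepsilon=(\varepsilon_i)$ and any orthogonal projection $P$ of rank at most $q$,

$$\Pr(\varepsilon'P\varepsilon\ge t)\le\frac{2e^3}{9}\,\overline F_q(t).\tag{1}$$

The same bound follows for $T_n$ when $Z$ is symmetric. For $q=1$ the constant can be replaced by $1+o(1)$ as $t\to\infty$ [19]. For i.i.d. samples and large $t$, it can be removed from dimension three on.

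**Theorem 2.** *For every $q\ge3$ there is a finite $t_q$ such that, for every symmetric $Z$ in $\mathbb R^q$, without any moment assumption, and for every $n\geq1$,*

$$\Pr(T_n\ge t)\le\overline F_q(t)\qquad\text{for all }t\ge t_q .$$

By the central limit theorem, the supremum of $\Pr(T_n\geq t)$ over all $n$ and all symmetric laws is therefore exactly $\overline F_q(t)$ for $t\geq t_q$. The last result shows that the exponents in Theorem 1 a) are optimal and that Theorem 2 fails for $q\le2$.

**Theorem 3.** **a)** *Let $q\in\{1,2\}$, and let $Z$ be uniform on the $2q$ signed coordinate vectors. For every nonempty open interval $J\subset(0,\infty)$ there is $c>0$ such that, for all large $n$,*

$$\sup_{t\in J}\big(\Pr(T_n\ge t)-\overline F_q(t)\big)\ge c\,n^{-(q+1)/4}.$$

**b)** *If $Z$ is standard Gaussian in $\mathbb R^q$, then $\liminf n\Delta_n>0$.*

**Remark 1.** Hotelling's statistic equals $(n-1)T_n/(n-T_n)$, and $\overline F_q(nx/(n-1+x))=\overline F_q(x)+O(1/n)$ uniformly in $x\geq0$. Theorem 1 thus holds for Hotelling's statistic as well.

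**Remark 2.** The quadric condition in b) holds as soon as the support contains a product of $q$ three-point sets, as is common for counts and ordinal scores. Asymmetric laws carried by a quadric, such as asymmetric binary vectors, are not covered. In the extreme case of a law on $q+1$ points, $S_n^2$ is a function of $\overline Z_n$ and provides no additional randomness.

**Remark 3.** We have not computed $C_q$ or $t_q$. Theorem 2 gives finite-sample validity at all levels below $\overline F_q(t_q)$. It does not say that a particular level, such as $5\%$, is among them.

## A Proofs of the main results

Until Section A.4 we assume $q\ge2$. Constants $c,C$ may depend on $q$ and on the auxiliary parameters $k,k',D$ below; any further dependence is indicated. Matrices carry the Hilbert–Schmidt norm. We write $B_s$ for the centered ball of radius $s$, $G$ for a standard Gaussian vector and $\varphi$ for its density. The Fourier transform is $\hat f(y)=\int e^{-\mathrm i\langle x,y\rangle}f(x)\,dx$.

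For vectors $\zeta_1,\dots,\zeta_n$ put

$$U=\sum\zeta_i,\qquad A=\sum\zeta_i\zeta_i',\qquad X=A^{-1/2}U .$$

If the $\zeta_i$ are the images of the $Z_i$ under an invertible linear map, then $T_n=|X|^2$.

Fix the following three smooth functions:

- a radial probability density $\kappa$ supported in $B_1$;
- a function $\omega:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$;
- the matrix cutoff $\Omega_0(A)=\omega(4|A-I|)$.

Given $\ell,\sigma\in(0,1]$, put $r_0=\ell^{-1/20}$ and $f^\sigma=f*\sigma^{-q}\kappa(\cdot/\sigma)$. We split

$$f^\sigma=f^{\rm lo}+f^{\rm hi},\qquad \widehat{f^{\rm lo}}(y)=\widehat{f^\sigma}(y)\,\omega(|y|/r_0).$$

Both parts are bounded by $C\|f\|_\infty$. Moreover $1_{B_s}^{\rm hi}=\sum_r\chi_{s,r}$, where $r$ runs over $2r_0,4r_0,\dots$ and

$$\hat\chi_{s,r}(y)=\hat 1_{B_s}(y)\,\hat\kappa(\sigma y)\big(\omega(|y|/r)-\omega(2|y|/r)\big).$$

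### A.1 Some lemmas

The first lemma says that an oscillating product is almost orthogonal to smooth functions of a sum. It uses the Hoeffding decomposition in the manner of Efron and Stein [6].

**Lemma 1.** *Let $(\phi_i,w_i)$ be independent elements of $\mathbb R\times\mathbb R^d$. Suppose that the range of $w_i$ has diameter $d_i$, with $\sum d_i^2\le D^2$. Put $W=\sum w_i$ and*

$$N^2=\sum_i\big(1-|Ee^{\mathrm i\phi_i}|^2\big).$$

*For a $C^k$ function $g$, let $g^*(w)=|g(w)|+\sup_{|v-w|\le kD}|\nabla^kg(v)|$. Then*

$$\big|E\,e^{\mathrm i\sum\phi_i}g(W)\big|\le C(1+N)^{-k}\,\|g^*(W)\|_{L^2}.$$

*Proof.* Let $\sum_Ju_J$ and $\sum_Jg_J$ be the Hoeffding decompositions of $e^{\mathrm i\sum\phi_i}$ and $g(W)$. The expectation to be bounded is $\sum_JE(u_Jg_J)$.

With $p_i=1-|Ee^{\mathrm i\phi_i}|^2$ we have $E|u_J|^2=\prod_{i\in J}p_i\prod_{i\notin J}(1-p_i)$. Chernoff's bound for Bernoulli variables gives

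$$\sum_{|J|\le N^2/2}E|u_J|^2\le e^{-N^2/8}.$$

Let $E_i$ denote integration in the $i$-th variable. For $|H|=k$, the variable $\sum_{J\supset H}g_J=\prod_{i\in H}(1-E_i)\,g(W)$ is an average of $k$-th order differences of $g$. It is therefore bounded by $g^*(W)\prod_{i\in H}d_i$. Squaring and summing over $H$ yields

$$\sum_J\binom{|J|}{k}E|g_J|^2\le D^{2k}E\,g^*(W)^2 .$$

If $N^2\ge4k$, apply the Cauchy–Schwarz inequality separately to $|J|\le N^2/2$ and to $|J|>N^2/2$. If $N^2<4k$, the claim is trivial. □

**Lemma 2.** *Let the $\zeta_i$ be independent. Suppose that the range of $\ell^{-1/2}\zeta_i\zeta_i'$ has diameter $d_i$, with $\sum d_i^2\le D^2$, and put $W=\ell^{-1/2}(A-I)$. Let $N(\xi)$ be the quantity $N$ of Lemma 1 for the phases*

$$\phi_i=\langle\xi,\zeta_i\rangle+\frac{s}{2|\xi|}\langle\xi,\zeta_i\rangle^2,$$

*and set*

$$I_k(s,r)=s^{(q-1)/2}r^{-(q+1)/2}\int_{r/3\le|\xi|\le3r}(1+N(\xi))^{-k}\,d\xi .$$

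*If $\Omega$ is smooth and supported in $\{|A-I|\le1/2\}$ then, for all $k,k'\geq 1$,*

$$\big|E\,\Omega(A)\chi_{s,r}(X)\big|\le C\|\Omega\|_{C^k}\,\frac{(1+|EW|)^k(1+sr\ell)^k}{(1+\sigma r)^{k'}}\;I_k(s,r).$$

*Proof.* Fourier inversion gives

$$\Omega(A)\chi_{s,r}(X)=(2\pi)^{-q}\int\Omega(A)(\det A)^{1/2}\,\hat\chi_{s,r}(A^{1/2}\xi)\,e^{\mathrm i\langle\xi,U\rangle}\,d\xi ,$$

and the integrand vanishes unless $r/3\le|\xi|\le3r$. By the standard asymptotics of the Bessel function $J_{q/2}$,

$$\hat1_{B_s}(y)=s^{(q-1)/2}|y|^{-(q+1)/2}\sum_\pm e^{\pm\mathrm is|y|}\,b_\pm(s|y|),\qquad \sup_{x>0}|x^jb_\pm^{(j)}(x)|<\infty\quad(j\geq0).$$

With $u=\xi/|\xi|$ and $\varrho(x)=\sqrt{1+x}-1-x/2$, we have

$$s|A^{1/2}\xi|=\frac{s|\xi|}2+\frac{s\,\xi'A\xi}{2|\xi|}+s|\xi|\,\varrho\big(\sqrt\ell\,u'Wu\big).$$

On the support of $\Omega$, every derivative of positive order in $W$ of the last term is $O(sr\ell(1+|W|))$. Since $\hat\kappa$ is a Schwartz function, the term with sign $+$ in the integrand has the form $e^{\mathrm i\sum\phi_i}g(W)$, where

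$$g^*(W)\le C\|\Omega\|_{C^k}\,s^{(q-1)/2}r^{-(q+1)/2}(1+\sigma r)^{-k'}(1+sr\ell)^k(1+|W|)^k .$$

The moments of $W-EW$ are bounded, by Hoeffding's inequality, and Lemma 1 gives the required estimate. The term with sign $-$ is treated in the same way, with $N(-\xi)$ in place of $N(\xi)$. □

We now estimate $I_k$, starting with symmetric laws. As in the symmetrization arguments of [17, 3], we double the sample. Draw a *pool* $z_1,\dots,z_{2n}$ of independent copies of $Z$, and a uniform random bijection $\Pi$ from $\{1,\dots,n\}$ to $\{n+1,\dots,2n\}$. Then choose the $\zeta_i$ independently, each uniformly among the four possibilities $\pm z_i,\pm z_{\Pi(i)}$. The $\zeta_i$ form an i.i.d. sample of $Z$.

In Lemmas 3 and 6 we condition on the pool and assume that it spans $\mathbb R^q$. After a linear change of variables we may suppose that the first of the following identities holds, and we define $\ell$ by the second:

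$$\sum_{j\le2n}z_jz_j'=2I,\qquad \ell=\sum_{j\le2n}|z_j|^4.\tag{2}$$

Given $\Pi$, we have $EA=I$, and the diameter condition of Lemma 2 holds with $D=1$.

For $\theta\in\mathbb R^q$, let $P_\theta$ be the law of $(\zeta_i)$ given $\Pi$, tilted by $\exp(\langle\theta,U\rangle-\theta'A\theta/2)$. It is a product law. Its normalizing constant is at most one, because $\cosh x\le e^{x^2/2}$.

**Lemma 3.** *Assume (2) with $\ell\le1$. Let $|\theta|\le\ell^{-1/2}$, $k>2q$ and $r\ge1$. Put $\rho=r\sqrt\ell$ and $\bar s=\min(s,1)$. Compute $I_k(s,r)$ under $P_\theta$, and let $\overline I_k$ be its average over $\Pi$. If $\rho\le1/3$, then $\overline I_k\le Cs^{(q-1)/2}r^{q-k}$. If $\rho>1/3$, then*

$$\overline I_k\le C(1+s)^{\frac{q-1}2}\,\ell^{\frac{q+1}4}\min\big\{(\bar s\rho)^{1/2},(\bar s\rho)^{-1/4}\big\}+C(1+s)\,\ell\,(sr\ell)^{\frac{q+1}2}.$$

*Proof.* There are three steps.

*i) Averaging over $\Pi$.* Call $j$ *small* if $|z_j|^2\le\ell$. The other indices satisfy $\sum|z_j|^2\le1$, so $\sum_{\rm small}z_jz_j'\ge I$. There are at most $1/\ell$ of them, and $1/\ell\le n/2$ because (2) forces $\ell\ge2q^2/n$.

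Put $Y_j=\langle\xi,z_j\rangle$ and $\psi_j=sY_j^2/(2|\xi|)$. If $i$ and $j$ are both small, let

$$m_{ij}=\tfrac13\big(\sin^2Y_i+\sin^2Y_j+\sin^2(\psi_i-\psi_j)\big),$$

and let $m_{ij}=0$ otherwise. When $i$ and $j=\Pi(i)$ are small, each of the four values $\pm Y_i+\psi_i$, $\pm Y_j+\psi_j$ of $\phi_i$ has $P_\theta$-probability at least $c$. For an independent copy $\tilde\phi_i$,

$$1-|Ee^{\mathrm i\phi_i}|^2=2E\sin^2\big((\phi_i-\tilde\phi_i)/2\big).\tag{3}$$

The numbers $Y_i$ and $Y_j$ are half-differences of the four values, and $\psi_i-\psi_j$ is a sum of two such half-differences. Hence $N(\xi)^2\ge c\sum_im_{i\Pi(i)}$.

The last sum has mean $\mu=n^{-1}\sum m_{ij}$. For an array with entries in $[0,1]$, such a sum deviates from its mean by $x$ or more with probability at most $2\exp(-x^2/(4\mu+2x))$ [4, Proposition 1.1]. Consequently

$$E_\Pi(1+N(\xi))^{-k}\le C(1+\mu)^{-k/2}.$$

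Each half of the pool has at least $n/2$ small indices. It follows that

$$\mu\ge c\min_{x\in\mathbb R}\sum_{j\ \rm small}\big(\sin^2Y_j+\sin^2(\psi_j-x)\big).\tag{4}$$

Indeed, take $x=\psi_{j_0}$, where the small index $j_0>n$ minimizes the sum of $\sin^2(\psi_i-\psi_{j_0})$ over small $i\le n$. This controls the terms with index at most $n$. For $j>n$, average the inequality $\sin^2(\psi_j-x)\le2\sin^2(\psi_j-\psi_i)+2\sin^2(\psi_i-x)$ over small $i\le n$.

If $\rho\le1/3$, then $|Y_j|\le1$ for small $j$, and so $\mu\ge c|\xi|^2$. This proves the first claim. From now on $\rho>1/3$.

*ii) Reduction to $q$ vectors.* We use a convexity argument in the spirit of [2]. Draw $q$ small indices independently, with probabilities proportional to $|z_j|^2$. The corresponding unit vectors $z_j/|z_j|$ have second moment matrix at least $I/(2q)$. Their squared determinant is at most one and has mean at least $q!(2q)^{-q}$. It thus exceeds some $c>0$ with probability at least $c$, and we condition on this event. Each draw then equals $j$ with probability at most $C|z_j|^2$.

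Relabel the selected indices $1,\dots,q$, and put

$$\mu_0=\min_x\sum_{l\le q}|z_l|^{-2}\big(\sin^2Y_l+\sin^2(\psi_l-x)\big).$$

By (4), $\mu$ is at least $c$ times the mean of $\mu_0$. By Jensen's inequality it suffices to bound $\int(1+\mu_0)^{-k/2}d\xi$ for each selection. We shall prove that, for $\lambda\ge1$, the set $\mathcal E=\{r/3\le|\xi|\le3r,\ \mu_0\le\lambda^2\}$ satisfies

$$\operatorname{vol}\mathcal E\le C\lambda^{2q}\Big(\rho^q(1+\bar s\rho)^{-\frac q2+\frac14}+(1+s)\,s\,\rho^{q+1}\ell\Big).\tag{5}$$

The lemma follows by summing over dyadic $\lambda$ and multiplying by $s^{(q-1)/2}r^{-(q+1)/2}$.

*iii) Counting.* On $\mathcal E$ we have $|Y_l|\le3\rho$, and there are integers $p_l$, chosen nearest to $(\psi_l-\psi_1)/\pi$, such that

$$|\sin Y_l|\le\lambda|z_l|,\qquad|\psi_l-\psi_1-\pi p_l|\le\pi\lambda\sqrt\ell .$$

The map $\xi\mapsto Y=(Y_1,\dots,Y_q)$ has Jacobian at least $c\prod|z_l|$. By the first condition, a unit cube in the $Y$ coordinates therefore contributes at most $C\lambda^q$ to $\operatorname{vol}\mathcal E$.

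Consider first the part of $\mathcal E$ where all the $p_l$ vanish. There $|Y_l^2-Y_1^2|\le C\lambda\rho/s$. The cubes of the unit grid that meet this part lie in

$$\big\{Y:\ |Y_l|\le C\rho,\ |Y_l^2-Y_1^2|\le\Lambda\ \text{ for all }l\big\},\qquad\Lambda=C\lambda\rho/\bar s .$$

The volume of this set is at most $C\rho^q$. It is also at most

$$C\int_0^{C\rho}\Big(\frac{\Lambda}{y+\sqrt\Lambda}\Big)^{q-1}dy\le C\Lambda^{q/2}\Big(\frac{\rho}{\sqrt\Lambda}\Big)^{1/2}=C\rho^q\Big(\frac{\rho^2}\Lambda\Big)^{-\frac q2+\frac14}.$$

This gives the first term of (5).

Consider next the part where $p_l=p$ for a given $l$ and a given $p\ne0$. Necessarily $|p|\le Csr\ell$. The function $\psi_l-\psi_1$ of $\xi$ is positively homogeneous of degree one and $Cs\ell$-Lipschitz. Use a grid of side $\ell^{-1/2}$ in the $\xi$ coordinates. Each of its cubes is covered by $O(1)$ unit cubes in $Y$. The cubes that meet the part under consideration lie in

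$$\big\{|\xi|\le Cr,\ |\psi_l-\psi_1-\pi p|\le\delta\big\},\qquad\delta=C(\lambda+s)\sqrt\ell .$$

If $\delta\le1$, homogeneity and $p\neq0$ show that each ray meets this set in an interval of length $O(\delta r)$. Its volume is thus $O(\delta r^q)$, and this is trivial if $\delta>1$. So there are $O(\delta\rho^q)$ such cubes. Summing over $l$ and $p$ gives the second term of (5). □

Without symmetry, the linear and quadratic parts of the phase cannot be separated. We show instead that the relevant frequencies contain few parallelograms, and we count their differences as one does for Sidon sets.

**Lemma 4.** *Let $V$ be a random vector such that $|V|\le M$ and*

$$\operatorname{Var}\big(\langle\eta,V\rangle+V'\Xi V\big)\ge M^{-1}\big(|\eta|^2+|\Xi|^2\big)$$

*for all vectors $\eta$ and all symmetric matrices $\Xi$. Suppose that at least $n/2$ of the independent vectors $\zeta_i$ have the law of $V/\sqrt n$. Let $\nu>0$, $0<s\le\log n$ and $r\ge n^{1/20}$. Then, for $k\geq k(q,\nu)$ and $n\geq3$,*

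$$I_k(s,r)\le C\,n^{-(q+1)/4+\nu}(1+r/n)^{q+1},$$

*where $C$ may also depend on $M$ and $\nu$.*

*Proof.* For $p=(\eta,\Xi)$ put

$$\|p\|_*=\big(1-|E\exp \mathrm i(\langle\eta,V\rangle+V'\Xi V)|^2\big)^{1/2}.$$

By (3), this function is even and subadditive, and there is $c_0>0$ such that

$$\|p\|_*\ge c|p|\qquad\text{when }|p|\le c_0.\tag{6}$$

Set $\eta=\xi/\sqrt n$, $\rho=r/\sqrt n$, $\tau=s/(2\sqrt n)$ and $K(\eta)=\eta\eta'/|\eta|$. The map $K$ is Lipschitz, and

$$N(\xi)\ge\sqrt{n/2}\,\|p(\eta)\|_*,\qquad p(\eta)=(\eta,\tau K(\eta)).$$

If $\rho\le c_0/6$, then (6) gives $N(\xi)\ge c|\xi|$, and the claim follows for large $k$. Assume $\rho>c_0/6$. Put $\nu_1=\nu/(2q)$, $\delta=n^{\nu_1-1/2}$ and

$$\mathcal R=\{\eta:\ \rho/3\le|\eta|\le3\rho,\ \|p(\eta)\|_*\le\delta\}.$$

Outside $\mathcal R$ the integrand of $I_k$ is $O(n^{-k\nu_1})$, which is negligible for large $k$.

Divide the annulus into $O((1+\tau\rho)^q)$ pieces, such that $\tau K$ varies by at most $c_0/4$ on each piece and each piece lies in a narrow cone. Fix one piece. After a rotation its cone is $\{(x,y)\in\mathbb R\times\mathbb R^{q-1}:|y|\le c_1x/2\}$, with $c_1$ chosen below. Take a cubic grid of sufficiently small constant mesh, and call a cube *occupied* if it contains a point of $\mathcal R$ in this piece. The centers of occupied cubes satisfy $|y|\le c_1x$ and $x\asymp\rho$. By (6) and subadditivity, two points of $\mathcal R$ in the same piece and the same cube are at distance $O(\delta)$. Each occupied cube thus contributes $O(\delta^q)$ to the volume.

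Let $o_1,\dots,o_4$ be centers of occupied cubes with the same coordinate $x$ and with $o_1-o_2=o_3-o_4$. Choose corresponding points $\eta_1,\dots,\eta_4$ of $\mathcal R$. The combination $p(\eta_1)-p(\eta_2)-p(\eta_3)+p(\eta_4)$ has length at most $c_0$, and its $\|\cdot\|_*$ is at most $4\delta$. By (6),

$$|K(o_1)-K(o_2)-K(o_3)+K(o_4)|\le C(1+\delta/\tau)\le Cn^{\nu_1}/s .$$

The lower right block of $K(x,y)$ is $xK_0(y/x)$, where $K_0(y)=yy'/\sqrt{1+|y|^2}$. The second derivative of $K_0$ at the origin maps $(v,w)$ to $vw'+wv'$, whose norm is at least $\sqrt2|v||w|$. For small $c_1$, the left side above is therefore at least $|o_1-o_2||o_1-o_3|/x$. Hence

$$|o_1-o_2|\,|o_1-o_3|\le\Lambda:=C\rho\,n^{\nu_1}/s .$$

Note that $\Lambda\ge c\rho$. Within a layer $\{x=\text{const}\}$, a vector $d\ne0$ is thus a difference of two occupied centers in at most $C(\Lambda/|d|)^{q-1}$ ways. If the layer has $m$ occupied cubes, summing over $d$ gives

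$$m(m-1)\le C\Lambda^{q-1}\log(2+\rho).$$

There are $O(\rho)$ layers. In the $\xi$ coordinates, the volume of $\mathcal R$ is therefore at most

$$C(1+\tau\rho)^q\,n^{q\nu_1}\,\rho\,\Lambda^{(q-1)/2}\log(2+\rho).$$

Multiply by $s^{(q-1)/2}r^{-(q+1)/2}$ and use $\tau\rho=sr/(2n)$ to conclude. □

The remaining lemmas concern the symmetric case, where we need relative errors. For $R\ge0$ put

$$F(R)=\overline F_q(R^2),\qquad\bar R=1+R,\qquad a=(1+\bar R^{-2})^{-1},$$

$$f(x)=e^{-a|x|^2/2}1_{\{|x|\ge R\}},\qquad h_R(x)=e^{a|x|^2/2}f^\sigma(x).$$

Then $\|f\|_\infty\asymp e^{-R^2/2}$ and $\|f\|_1\asymp F(R)\asymp\bar R^{q-2}e^{-R^2/2}$. The symmetry of $\kappa$ gives

$$e^{-\sigma^2/2}\,1_{\{|x|\ge R+\sigma\}}\le h_R(x)\le\cosh(\sigma|x|)\,1_{\{|x|\ge R-\sigma\}}.\tag{7}$$

In particular $Eh_R(G)=F(R)(1+O(\sigma\bar R))$ when $\sigma\bar R\le1$. We shall also use the identity

$$e^{a|x|^2/2}=(2\pi a)^{-q/2}\int e^{\langle\theta,x\rangle-|\theta|^2/2}\,e^{-|\theta|^2/(2\bar R^2)}\,d\theta.\tag{8}$$

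Given the $\zeta_i$ up to sign, $X$ has the form $\sum\varepsilon_iv_i$, where the $\varepsilon_i$ are independent signs and $\sum v_iv_i'$ is an orthogonal projection. For such a sum put

$$L=\sum|v_i|^4,\qquad Q(\theta)=\sum\langle v_i,\theta\rangle^4,\qquad\Phi(\theta)=\prod e^{-\langle v_i,\theta\rangle^2/2}\cosh\langle v_i,\theta\rangle .$$

By (8), $Ee^{a|X|^2/2}\le C\bar R^q$. Since $x^2/2-\log\cosh x\asymp\min(x^2,x^4)$, we have

$$c\min(Q,\sqrt Q)\le-\log\Phi\le CQ.\tag{9}$$

On the unit sphere, $Q\le L$ and $Q$ has mean $3L/(q(q+2))$.

**Lemma 5.** *Let $X=\sum\varepsilon_iv_i$, with $\sum v_iv_i'=I$ and $L\le4\ell$. Suppose that $\ell\bar R^4\le M$, that $\sigma\bar R\le1$, and that $\ell$ is small enough in terms of $q$ and $M$. Then*

$$E\,e^{a|X|^2/2}f^{\rm lo}(X)=F(R)\big(1-\Gamma+O(\ell\bar R^3+\sigma\bar R)\big),$$

*where $c\min(1,L\bar R^4)\le\Gamma\le CL\bar R^4$. Only the constant in the $O$ term depends on $M$.*

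*Proof.* By Fourier inversion,

$$E\,e^{\langle\theta,X\rangle-|\theta|^2/2}f^{\rm lo}(X)=\int f^\sigma(x)\,p_\theta(x-\theta)\,dx,\tag{10}$$

where

$$p_\theta(x)=(2\pi)^{-q}\int e^{-\mathrm i\langle x,y\rangle-|y|^2/2}\,\omega(|y|/r_0)\,\Phi(\theta+\mathrm iy)\,dy .$$

Let $|\theta|\le\ell^{-3/10}$, and let $w\in\mathbb C^q$ with $|w|\le3r_0$. The numbers $\langle v_i,\theta+w\rangle$ lie in the strip $|\operatorname{Im}z|\le1$, where $|z-\tanh z|\le C|z|^3$. Thus

$$|\log\Phi(\theta+w)-\log\Phi(\theta)|\le C\ell|w|(|\theta|+|w|)^3\le C\ell^{1/20}.$$

It follows that $|\Phi(\theta+w)-\Phi(\theta)|\le C\ell(1+|\theta|)^3(1+|w|)^4$. Cauchy's formula gives the same bound for the derivatives of $y\mapsto\Phi(\theta+\mathrm iy)$ on $|y|\le2r_0$. After $q+1$ integrations by parts,

$$|p_\theta(x)-\Phi(\theta)\varphi(x)|\le C\ell(1+|\theta|)^3(1+|x|)^{-q-1}.$$

Now integrate (10) against the weight in (8). Since $(1+|\theta|)^3e^{-|\theta|^2/(2\bar R^2)}\le C\bar R^3$, integrating first in $\theta$ shows that this error contributes $O(\ell\bar R^3\|f\|_1)$. The region $|\theta|>\ell^{-3/10}$ contributes $O(\|f\|_\infty\bar R^qe^{-c\ell^{-1/10}})$, which is of smaller order. The main term is $Eh_R(G)-\Gamma F(R)$, where

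$$\Gamma F(R)=(2\pi a)^{-q/2}\int(1-\Phi(\theta))\,e^{-|\theta|^2/(2\bar R^2)}\,(f^\sigma*\varphi)(\theta)\,d\theta .$$

The upper bound on $\Gamma$ follows from $1-\Phi(\theta)\le CL|\theta|^4$. For the lower bound, the radial function $f^\sigma*\varphi$ has mass at least $c\|f\|_1$ on $\{\bar R\le|\theta|\le C\bar R\}$. Also $Q\ge cL$ on a fixed proportion of the unit sphere. Now apply (9). □

**Lemma 6.** *Assume (2), with $\ell\le\ell_0(q)$ and $\ell\bar R^4\le16$, and take $\sigma=\ell\bar R$. Conditionally on the pool,*

$$Eh_R(X)=F(R)\Big(1-\overline\Gamma+O\big(\ell\bar R^3+\ell^{(q+1)/4}\bar R^{(q+3)/2}\big)\Big),\qquad\overline\Gamma\asymp\ell\bar R^4 .$$

*Proof.* By Hoeffding's inequality, $\Pr(|A-I|>1/4)\le Ce^{-c/\ell}$. Averaging first over the signs, we see that inserting the factor $\Omega_0(A)$ costs $O(\bar R^2e^{-c/\ell}F(R))$.

On the support of $\Omega_0$ we have $L\le4\ell$. For any pool satisfying (2) we have $A\le2I$, and so $L\ge\frac14\sum|\zeta_i|^4$. The last sum is symmetric about $\ell/2$. Hence, whatever the size of $\ell$,

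$$\Pr(L\ge\ell/8)\ge1/2.\tag{11}$$

Lemma 5 now shows that $f^{\rm lo}$ contributes $F(R)(1-\overline\Gamma+O(\ell\bar R^3))$, with $\overline\Gamma\asymp\ell\bar R^4$.

It remains to treat $f^{\rm hi}$, and we begin with a ball. Replacing $\theta$ by $A^{1/2}\theta$ in (8) gives

$$E\,\Omega_0(A)e^{a|X|^2/2}1_{B_s}^{\rm hi}(X)=(2\pi a)^{-q/2}\int E\Big[e^{\langle\theta,U\rangle-\theta'A\theta/2}\,\widetilde\Omega_\theta(A)\,1_{B_s}^{\rm hi}(X)\Big]d\theta,\tag{12}$$

where $\widetilde\Omega_\theta(A)=\Omega_0(A)(\det A)^{1/2}e^{-\theta'A\theta/(2\bar R^2)}$. This function satisfies $\|\widetilde\Omega_\theta\|_{C^k}\le Ce^{-|\theta|^2/(8\bar R^2)}$. The region $|\theta|>\ell^{-1/2}$ contributes $O(\bar R^q\ell)$.

For the other values of $\theta$ we apply Lemma 2 under $P_\theta$, with $k=6q+5$. The $P_\theta$-probability of selecting the index $i$ rather than $\Pi(i)$ differs from $1/2$ by at most $C|\theta|^4(|z_i|^4+|z_{\Pi(i)}|^4)$. As $d_i\le1$, we get

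$$|E_\theta W|\le C\ell|\theta|^4\le C|\theta|^4/\bar R^4 .$$

Use Lemma 3 and sum over $r$, with $k'$ large. Here $sr\ell=(s/\bar R)\,\sigma r$ and $r_0^{q-k}=\ell^{(q+1)/4}$, and the minimum in Lemma 3 has a bounded sum over dyadic $r$. After integration in $\theta$, the modulus of (12) is at most

$$C\bar R^q(1+s/\bar R)^C\big(\bar R^{(q-1)/2}\ell^{(q+1)/4}+\bar R\,\ell\big).$$

Finally, almost everywhere,

$$f=\int_R^\infty as\,e^{-as^2/2}\,(1_{B_s}-1_{B_R})\,ds .$$

Integrate the preceding bound in $s$, and use $\bar R^qe^{-R^2/2}\asymp\bar R^2F(R)$. □

The last lemma covers the range where $\ell R^4$ is not small.

**Lemma 7.** *Let $X=\sum\varepsilon_iv_i$, where $\sum v_iv_i'$ is an orthogonal projection of $\mathbb R^q$. As $R\to\infty$, uniformly in $n$ and in the $v_i$,*

$$\Pr(|X|\ge R)\le\big(1-c\min(1,LR^4)+o(1)\big)F(R).$$

*Proof.* We take $c\le1/2$. If the rank is less than $q$, then (1) bounds the probability by $C\overline F_{q-1}(R^2)=o(F(R))$. So assume $\sum v_iv_i'=I$.

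Put $R_1=R-1/R$. If $|x|\ge R$, the unit vectors $u$ with $\langle x,u\rangle\ge R_1$ have spherical measure at least $cR^{1-q}$. For fixed $u$, put $\theta_i=R_1\langle v_i,u\rangle$. Exponential tilting gives

$$\Pr(\langle X,u\rangle\ge R_1)\le Ce^{-R^2/2}\,\Phi(R_1u)\,p_u ,$$

where $p_u$ is the largest tilted probability that $\sum\varepsilon_i\theta_i$ falls in an interval of length one. If $\sum_{|\theta_i|\le1}\theta_i^2\ge R_1^2/2$, the classical Berry–Esseen theorem applied to these terms gives $p_u\le C/R$. Otherwise $\Phi(R_1u)\le e^{-cR^2}$. In both cases $\Phi(R_1u)\,p_u\le C\Phi(R_1u)^{1/2}/R$. Therefore

$$\Pr(|X|\ge R)\le CF(R)\int_{|u|=1}\Phi(R_1u)^{1/2}\,du .$$

The forms $Q/L$ lie in a compact set of nonzero quartic polynomials. The spherical measure of $\{Q\le\delta L\}$ thus tends to zero with $\delta$, uniformly. By (9), there is $M=M(q)$ such that the last bound is at most $F(R)/2$ whenever $LR^4\ge M$.

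Suppose now that $LR^4<M$, and take $\ell=MR^{-4}$ and $\sigma=R^{-3/2}$. The vectors with $|v_i|^2\le2\ell$ satisfy $\sum v_iv_i'\ge I/2$. We use the identity $|\cosh(x+\mathrm iy)|^2=\cosh^2x-\sin^2y$ for these vectors. For large $R$ and $|\theta|,|y|\le R^{7/4}$, it gives

$$\big|E\,e^{\langle\theta+\mathrm iy,X\rangle-|\theta|^2/2}\big|\le e^{-c|y|^2}.$$

The left side is always at most one. Larger values of $|y|$ are suppressed by $\hat\kappa(\sigma y)$, and larger values of $|\theta|$ by the weight in (8), in both cases faster than any power of $R$. Since $r_0\asymp R^{1/5}$ and $|\hat f|\le CF(R)$, Fourier inversion gives $E\,e^{a|X|^2/2}f^{\rm hi}(X)=o(F(R))$. Apply this estimate, Lemma 5 and (7) at the radius $R-\sigma$ to conclude. □

### A.2 Proof of Theorem 1

We may assume $S^2=I$.

**a)** Put $\alpha=\min(1,(q+1)/4)$. Fix a pool that spans $\mathbb R^q$ and has $\ell\le\ell_0$. Since $\bar R^jF(R)$ is bounded for every $j$, Lemma 6 gives $|Eh_R(X)-F(R)|\le C\ell^\alpha$ for $\ell\bar R^4\le16$. In this range $\sigma=\ell\bar R$ satisfies $\sigma^2\le C\ell$, and $E\cosh(\sigma|X|)\le1+C\sigma^2$. By (7),

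$$\Pr(|X|\ge R+\sigma)-C\ell^\alpha\le F(R)\le\Pr(|X|\ge R-\sigma)+C\ell^\alpha .$$

Moving $R$ by $\sigma$ changes $F(R)$ by $O(\ell)$. Radii outside the range so covered are handled by monotonicity. Conditionally on the pool, the uniform error is thus at most $C\ell^\alpha$. This bound is trivial for $\ell>\ell_0$.

Now write $Z_1,\dots,Z_{2n}$ for the pool before normalization. By Chebyshev's inequality, $|(2n)^{-1}\sum Z_jZ_j'-I|\le1/2$ outside an event of probability at most $2\gamma_4/n$. When this holds, the pool spans and $\ell\le4n^{-2}\sum|Z_j|^4$, a variable with mean $8\gamma_4/n$. Jensen's inequality yields

$$\Delta_n\le2\gamma_4/n+C(8\gamma_4/n)^\alpha .$$

Together with $\Delta_n\le1$, this proves a).

**b)** Constants may now depend on $\nu$ and on the law, and $n$ is large. Take $\zeta_i=Z_i/\sqrt n$ and $\ell=\sigma=1/n$. We have $1_{B_{s-\sigma}}\le1_{B_s}^\sigma\le1_{B_{s+\sigma}}$. By monotonicity it is therefore enough to bound $E1^\sigma_{B_s}(X)-E1_{B_s}^\sigma(G)$ uniformly for $0<s\le\log n$.

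The spaces of polynomials of degree at most two that vanish almost surely on $\{|Z|\le M_0\}$ decrease to $\{0\}$ as $M_0\to\infty$. They are finite-dimensional. We can thus fix $M_0$ such that $\Pr(|Z|\le M_0)\ge3/4$ and the law of $Z$ given $|Z|\le M_0$ is not carried by a quadric.

Call $i$ *free* if $|Z_i|\le M_0$. Let $\mathcal F$ be generated by the set of free indices and by the values of the other observations. Given $\mathcal F$, the free observations are i.i.d. and bounded. Outside an event of probability $O(e^{-cn})$, there are at least $n/2$ of them. Bars on $U$, $A$ and their summands denote conditional means given $\mathcal F$.

*High frequencies.* Outside an event of probability $O(1/n)$ we have $|\bar A-I|\le1/2$. Condition on $\mathcal F$ and replace $\zeta_i$ by $\bar A^{-1/2}\zeta_i$, which does not change $|X|$. Lemmas 2 and 4 then apply with $EW=0$ and with nonrandom constants. Inserting $\Omega_0(A)$ costs $O(e^{-cn})$. Summing over $r$ gives

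$$|E1_{B_s}^{\rm hi}(X)|\le Cn^{-1}+C(\log n)^{k+1}\,n^{-(q+1)/4+\nu}.\tag{13}$$

*Low frequencies.* Return to $\zeta_i=Z_i/\sqrt n$. Since $1_{B_s}^{\rm lo}$ is bounded, we may modify $X$ on events of probability $O(1/n)$. We first replace $\zeta_i$ by $\zeta_i1_{\{|\zeta_i|\le1\}}$, and redefine $U$, $A$ and their conditional means accordingly. Then

$$E\zeta_i=O(n^{-2}),\qquad E\zeta_i\zeta_i'=I/n+O(n^{-2}),\qquad E|\zeta_i|^4=O(n^{-2}).\tag{14}$$

We then replace $X$ by $\widetilde X=H(A)U$. Here $H$ is a smooth function with values in the symmetric matrices with spectrum in $[1/2,2]$. It equals $A^{-1/2}$ for $|A-I|\le1/4$ and equals $I$ for $|A-I|\ge1/2$.

We claim that, for every multi-index $\beta$ and every $j$,

$$\Big|\partial_y^\beta\big(E\cos\langle y,\widetilde X\rangle-e^{-|y|^2/2}\big)\Big|\le C_{\beta,j}\,n^{-1}(1+|y|)^{-j},\qquad|y|\le2r_0.\tag{15}$$

Put $A_u=I+u(A-I)$ and $e(u)=\exp\mathrm i\langle y,H(A_u)U\rangle$. By Taylor's formula,

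$$e(1)=e(0)+\dot e(0)+\int_0^1(1-u)\,\ddot e(u)\,du,\qquad \dot e(0)=-\frac12\sum_{l,m}y_l\,\partial_{y_m}\big[(A-I)_{lm}e^{\mathrm i\langle y,U\rangle}\big].$$

Let $\psi(y)=Ee^{\mathrm i\langle y,\zeta_1\rangle}$. For complex $y$ with $|y|\le3r_0$ and $|\operatorname{Im}y|\le1$, (14) gives

$$Ee^{\mathrm i\langle y,U\rangle}=\psi(y)^n=e^{-y'y/2}\Big(1+n^{-1/2}P_1(y)+O\big((1+|y|)^6/n\big)\Big),$$

$$E(A-I)e^{\mathrm i\langle y,U\rangle}=\psi(y)^{n-1}E(n\zeta_1\zeta_1'-I)e^{\mathrm i\langle y,\zeta_1\rangle}=e^{-y'y/2}\Big(n^{-1/2}P_2(y)+O\big((1+|y|)^6/n\big)\Big).$$

Here $P_1$ and $P_2$ are odd polynomials with bounded coefficients. The operators $y_l\partial_{y_m}$ preserve parity, so the terms of order $n^{-1/2}$ disappear from the even part in $y$. By Cauchy's formula, the even part of $E(e(0)+\dot e(0))$ satisfies the estimate (15).

For the remainder, condition on $\mathcal F$ and put $W=(U-\bar U,\sqrt n(A-\bar A))$. This is a sum of independent centered vectors of size $O(n^{-1/2})$. We can write

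$$\partial_y^\beta\ddot e(u)=e^{\mathrm i\langle H(\bar A_u)y,\,U\rangle}\,g(W).$$

Since $|y|\le\sqrt n$, the derivatives in $W$ of the residual phase $\langle y,(H(A_u)-H(\bar A_u))U\rangle$ are $O(1+|\bar U|+|W|)$. Also $\ddot e(u)$ contains two factors $A-I$. Hence, for every $k$,

$$g^*(W)\le C(1+|y|)^2\big(|\bar A-I|^2+n^{-1}\big)(1+|\bar U|+|W|)^C .$$

If at least $n/2$ indices are free, Lemma 1 applies with $N\ge c|y|$. The opposite event is negligible, because all the variables are bounded by powers of $n$.

It remains to check that

$$E\big(|\bar A-I|^2+n^{-1}\big)(1+|\bar U|)^C=O(1/n).$$

It suffices to do so with $e^{\langle\theta,\bar U\rangle}$, $|\theta|=1$, in place of the polynomial. Write $\bar A-I=\sum\bar a_i$, where $a_i=\zeta_i\zeta_i'-I/n$. The pairs $(\bar\zeta_i,\bar a_i)$ are i.i.d., and (14) gives

$$Ee^{\langle\theta,\bar\zeta_i\rangle}=1+O(n^{-1}),\qquad E|\bar a_i|^2=O(n^{-2}),\qquad E\,\bar a_ie^{\langle\theta,\bar\zeta_i\rangle}=O(n^{-3/2}).$$

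Expanding the square gives the required bound, and (15) is proved.

By (15), the function $\omega(|y|/r_0)E\cos\langle y,\widetilde X\rangle-e^{-|y|^2/2}$ and its derivatives up to order $q+1$ have $L^1$ norm $O(1/n)$. Its inverse Fourier transform is therefore $O(n^{-1}(1+|x|)^{-q-1})$. Integrating against the even function $1_{B_s}^\sigma$, we obtain, uniformly in $s$,

$$E1_{B_s}^{\rm lo}(\widetilde X)-E1_{B_s}^\sigma(G)=O(1/n).$$

Since $\nu$ is arbitrary, this and (13) prove b). □

### A.3 Proof of Theorem 2

Let $t=R^2$. We prove the inequality conditionally on the pool, for $R$ larger than a constant depending only on $q$.

If the pool does not span $\mathbb R^q$, then (1) gives the bound $C\overline F_{q-1}(t)$, which is less than $\overline F_q(t)$ for large $t$. Otherwise, normalize the pool as in (2).

If $\ell R^4\ge1$, then (11) and Lemma 7 give

$$\Pr(|X|\ge R)\le(1-c/16+o(1))F(R).$$

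This is at most $F(R)$ for large $R$.

If $\ell R^4<1$, then $\ell\le\ell_0$ for large $R$. Define $R_1$ by $R_1+\ell(1+R_1)=R$, so that $F(R_1)=F(R)(1+O(\ell R^2))$. Apply Lemma 6 and (7) at the radius $R_1$. Because $q\ge3$,

$$\ell^{(q+1)/4}R^{(q+3)/2}=\ell R^3(\ell R^2)^{(q-3)/4}\le\ell R^3 .$$

We obtain

$$\Pr(|X|\ge R)\le F(R)\big(1-c\,\ell R^4+C\ell R^3\big),$$

which is at most $F(R)$ as soon as $R\ge C/c$. □

### A.4 Proof of Theorem 3

**a)** Put $D_n(R)=\Pr(T_n\ge R^2)-\overline F_q(R^2)$ and $\lambda=\pi\sqrt n$. Fix a smooth nonzero function $w\ge0$ with compact support in $\{R>0:R^2\in J\}$, and let $\chi(x)=w(|x|)e^{-\mathrm i\lambda|x|}$. We first show that

$$|E\chi(X)|\ge c\lambda^{-(q-1)/2}\qquad\text{for large }n.\tag{16}$$

For $q=1$ we have $e^{-\mathrm i\lambda|X|}=(-1)^n$, and (16) follows from the central limit theorem.

For $q=2$, condition on the numbers $n_1,n_2$ of observations on the two axes. Up to an exponentially small probability, we may assume $|n_1-n/2|\le n/10$. The characteristic function of $X$ is $\prod_j\cos^{n_j}(y_j/\sqrt{n_j})$. Divide the plane into rectangles centered at the points $y_m=\pi(m_1\sqrt{n_1},m_2\sqrt{n_2})$, $m\in\mathbb Z^2$. At the point $y_m+u$ of such a rectangle, the characteristic function equals $(-1)^{m_1n_1+m_2n_2}$ times a function that is bounded by $e^{-|u|^2/2}$ and converges to it.

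Integration by parts and the asymptotics of $J_0$ give, for every $k$,

$$|\hat\chi(y)|\le C\lambda^{-1/2}\big(1+\big||y|-\lambda\big|\big)^{-k}.$$

They also give, for $|y|=\lambda+v$ with $v$ bounded,

$$\lambda^{1/2}\hat\chi(y)=\sqrt{2\pi}\,e^{-\mathrm i\pi/4}\int w(s)s^{1/2}e^{\mathrm isv}\,ds+o(1).$$

The four points with $m=(\pm1,\pm1)$ satisfy $|y_m|=\lambda$ exactly, and all carry the sign $(-1)^n$. Every other $y_m$ is at distance at least $c\lambda$ from the circle of radius $\lambda$. Fourier inversion and dominated convergence therefore give

$$(-1)^n\lambda^{1/2}E\chi(X)\longrightarrow c_*\int w(s)s^{1/2}e^{-s^2/2}\,ds$$

with $c_*\ne0$. This proves (16).

Uniformly in $s$, we have $\int_0^sw(R)e^{-\mathrm i\lambda R}dR=\mathrm i\lambda^{-1}w(s)e^{-\mathrm i\lambda s}+O(\lambda^{-2})$. Also $E\chi(G)=O(1/\lambda)$. Hence (16) yields

$$\int|D_n|\,w\ge\Big|\int D_n(R)\,w(R)\,e^{-\mathrm i\lambda R}\,dR\Big|\ge c\,n^{-(q+1)/4}.$$

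On the other hand, $\int D_nw=Eg(X)-Eg(G)$ for the function $g(x)=\int_0^{|x|}w$, which has bounded derivatives of all orders. Condition on the number of observations on each axis and apply Lindeberg's replacement method. The first three moments match, so this difference is $O(1/n)$. Therefore $\int D_n^+w\ge c\,n^{-(q+1)/4}$ for large $n$, which proves a).

**b)** For Gaussian observations and $n>q$, the variable $T_n/n$ has the beta law with parameters $q/2$ and $(n-q)/2$. On compact subsets of $(0,\infty)$, the ratio of the density of $T_n$ to the $\chi^2(q)$ density is

$$1-\frac{t^2-2(q+2)t+q(q+2)}{4n}+O(n^{-2}).$$

Integrating over an interval on which the numerator does not vanish proves the claim. □
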